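# Maximal Correlations Reveal Markov Networks through Non-Invertible Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A measurement that sends several values of a variable to one reading can destroy conditional independence. We show that, for a broad class of continuous Markov random fields, it still cannot hide the graph. Suppose the log-density is a finite sum of products of analytic single-variable functions, as in Gaussian, polynomial and trigonometric models. Let each coordinate be observed through an unknown Borel function with finite fibers. We prove that two nodes are adjacent exactly when the corresponding observations, given all the others, have infinitely many nonzero maximal correlations. This holds at every parameter value and requires no knowledge of the model family. The same criterion holds for almost every smooth pairwise field. For Gaussian fields, the whole correlation matrix is determined up to signs. We also give an algorithm, based on singular values of contingency tables, for Gaussian and bounded pairwise models observed through piecewise monotone functions. For bounded degree and a bounded number of pieces, it recovers an $n$-node graph with interactions of strength at least $\alpha$ from $\mathrm{poly}(1/\alpha)\log n$ samples. The factor $\log n$ is necessary, and the degree of the polynomial must grow with the number of pieces.

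## 1 Introduction

Graphical models are often fitted to variables that are seen only through unknown nonlinear responses. One observes $Y_i=f_i(X_i)$ and wants the conditional independence graph of $X$. We call the functions $f_i$ *links*. If the links are invertible, $X$ and $Y$ have the same graph. If a link folds the line, as a tuning curve or a squared amplitude does, conditioning on $Y_i$ no longer fixes $X_i$, and the graph of $Y$ can be very different.

Feizi, Makhdoumi, Duffy, Kellis and Médard [1] approached this problem through maximal correlation [2, 3], with the aim of enlarging the class of continuous distributions whose graphs can be inferred. Their Theorem 11 recovers the graph when $X$ is Gaussian, its correlations satisfy a positivity condition, and the links are differentiable bijections. Their method undoes the links, and they point out that the argument needs bijectivity.

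Other work relaxes one assumption at a time. Nonparanormal estimators need only $O(\log n)$ samples, but assume a Gaussian field and monotone links [4–6]. For Gaussian fields with non-monotone links, the precision matrix of $Y$ retains approximate information about the graph under further conditions [7, 8]. The known link $|x|$ is studied in [9]. Non-Gaussian continuous fields can be learned from $O(\log n)$ samples when they are observed directly and their features are known [10].

In this paper, we remove Gaussianity and invertibility together, by looking at the whole sequence of conditional maximal correlations. Finite-to-one links turn conditional independence into dependence of finite rank. Our main result is the converse: no choice of such links reduces a true interaction to finite rank. A quantitative version gives a learning algorithm with logarithmic sample complexity.

Rank tests were used for mixtures of discrete graphical models by Anandkumar, Hsu, Huang and Kakade [11], who assume that edges have large rank. Here that property is what has to be proved. Our search over two conditioning sets follows Bresler, Mossel and Sly [12]. The proof of the converse combines o-minimal geometry with the classical differential argument for independence of exponentials [13, 14].

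## 2 Maximal Correlations and Markov Fields

### 2.1 Notation

Let $V=\{1,\dots,n\}$. In a graph $G=(V,E)$, the set of neighbors of $i$ is $\mathcal N(i)$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|$ is the Euclidean or operator norm. Links are real-valued Borel functions. A link is *finite-to-one* if each of its fibers is finite; no common bound on their sizes is assumed.

### 2.2 Definitions and Examples

**Definition 1 (Maximal correlations)** For random variables $A$ and $B$, let $T:L^2(B)\to L^2(A)$ be conditional expectation given $A$. Put
$$\rho_r(A,B)=\inf\{\|T-T'\|:\operatorname{rank}T'\le r\}.$$

Thus $\rho_1$ is the usual maximal correlation, and it vanishes exactly under independence. For discrete variables, $\rho_r$ is the $(r+1)$-th singular value of the normalized joint distribution matrix used in [1]. We write $\rho_r(A,B\mid C=c)$ for the same quantity under a conditional law.

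**Definition 2 (Field of finite type)** Let $(\mathcal X_i,\lambda_i)$ be standard Borel probability spaces. Let $X$ have density $e^{H}$ with respect to $\bigotimes_i\lambda_i$, where
$$H(x)=\sum_{l=1}^q\prod_{i=1}^n h_{l,i}(x_i) \tag{2.1}$$
for some finite $q$ and real Borel functions $h_{l,i}$. For $i\ne j$ and $W=V\setminus\{i,j\}$, define the mixed difference
$$D_{ij}H=H(x_i,x_j,x_W)-H(x_i',x_j,x_W)-H(x_i,x_j',x_W)+H(x_i',x_j',x_W).$$
We say that $X$ has *finite type* if each $D_{ij}H$ is either identically zero or nonzero almost everywhere. The pairs of the second kind form the graph $G$ of $X$.

This is the usual graph: $ij\notin E$ exactly when $X_i$ and $X_j$ are independent given $X_W$.

**Example 1** Let each $\mathcal X_i$ be a connected open subset of a Euclidean space, with $\lambda_i$ absolutely continuous. Let $H$ be a sum of arbitrary node potentials and finitely many products of real analytic functions. Then $D_{ij}H$ is analytic, so $X$ has finite type. This covers nonsingular Gaussians, all densities $e^{\text{polynomial}}$, and trigonometric models of coupled phases, with interactions of any order.

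**Example 2** Let $X_1-X_2-X_3$ be a centered Gaussian chain, and observe $Y=(X_1,X_2^2,X_3)$. Given $Y_2$, the variables $Y_1$ and $Y_3$ are correlated through the hidden sign of $X_2$. Their conditional law is a mixture of two product laws. Hence the missing edge has $\rho_1>0$ but $\rho_2=0$.

## 3 Graph Inference through Finite-to-One Links

### 3.1 A Rank Criterion

**Theorem 1** *Let $X$ have finite type, and let $Y_i=f_i(X_i)$ with finite-to-one links. Fix $i\neq j$ and put $W=V\setminus\{i,j\}$. The following hold for almost every $y_W$.*

*(a) If $ij\notin E$, then $\rho_r(Y_i,Y_j\mid Y_W=y_W)=0$ for some finite $r$. If all fibers have at most $k$ points, one can take $r=k^{|\mathcal N(i)|}$.*

*(b) If $ij\in E$, then $\rho_r(Y_i,Y_j\mid Y_W=y_W)>0$ for every $r$.*

**Proof** See Section 7.1. ∎

The criterion depends only on the law of $Y$, which gives the following.

**Corollary 1** *If two fields of finite type produce the same observed law through finite-to-one links, they have the same graph. The fields may have different state spaces and belong to different families.*

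**Note 1** It suffices that $f_i$ have finite fibers over a known set $S_i$ of positive probability. Conditioning on $Y_i\in S_i$ for all $i$ restricts the measures $\lambda_i$ and preserves the graph. This covers piecewise monotone links with flat parts, such as saturating responses, by taking $S_i$ to be the complement of the atoms of $Y_i$.

### 3.2 Positive Sums of Exponential Matrices

The observed density is a sum over the points of a fiber. Part (b) says that these terms cannot combine into a kernel of low rank, although their locations and weights are arbitrary. It follows from a statement about finite matrices.

Consider an $N\times N$ matrix
$$M=\sum_{l=1}^L M^{(l)},\qquad M^{(l)}_{st}=u_{ls}\,v_{lt}\,e^{\langle a_{ls},\,b_{lt}\rangle}, \tag{3.1}$$
with $u_{ls},v_{lt}\ge0$ and $a_{ls},b_{lt}\in\mathbb R^q$. Let $\Delta$ be the smallest absolute value among the numbers
$$M^{(1)}_{st}\quad\text{and}\quad\langle a_{1s}-a_{1s'},\,b_{1t}-b_{1t'}\rangle\qquad(s\ne s',\ t\ne t'). \tag{3.2}$$
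Only the first summand enters $\Delta$.

**Theorem 2** *For all $L,q,r$ there is an $N>r$ such that every matrix (3.1) of size $N$ has the following properties.*

*(a) If $\Delta>0$, then $\operatorname{rank}M>r$.*

*(b) If all $\|a_{ls}\|$, $\|b_{lt}\|$ and $M_{st}$ are at most $R$, then $\sigma_{r+1}(M)\ge c\Delta^C$. Here $c,C>0$ depend only on $L,q,r,R$.*

**Proof** See Section 7.2. ∎

The idea is that a rank bound is an analytic identity between the parameters of the rows and those of the columns. We extend this identity from the given points to a bounded number of connected analytic manifolds, where it can be differentiated. This is why the links need no regularity.

### 3.3 Nonparametric Fields

Outside finite type, the criterion remains valid for typical potentials.

**Theorem 3** *Let $X\in(0,1)^n$ have density proportional to*
$$\exp\Big(\sum_i\psi_i(x_i)+\sum_{ij\in E}\psi_{ij}(x_i,x_j)\Big),$$
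*with each $\psi_i$ bounded and Borel. Draw each $\psi_{ij}$ from a Gaussian random field on $[0,1]^2$ that has $C^1$ paths and a nonsingular covariance matrix on every finite set of distinct points. With probability one, the conclusions of Theorem 1 hold simultaneously for all finite-to-one links.*

**Proof** See Section 7.3. ∎

For instance, one may add an arbitrarily small random field with squared-exponential covariance to any fixed $C^1$ potential. The links may be chosen after the potentials are drawn. The next proposition shows that conditions on both the potentials and the fibers are needed.

**Proposition 1** *(a) There is a dependent pair with analytic log-density that becomes independent under two-to-one links.*

*(b) For every $X$ with a density on $\mathbb R^n$, there are Borel links that make $Y_1,\dots,Y_n$ independent and uniform on $[0,1]$.*

**Proof** See Section 7.4. ∎

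## 4 Application to Gaussian Graphical Models

In the Gaussian setting of [1], the parameters are determined as well.

**Theorem 4** *Let $X\sim N(0,\Sigma)$ and $X'\sim N(0,\Sigma')$, where $\Sigma$ and $\Sigma'$ are nonsingular correlation matrices. Suppose $(f_i(X_i))_i$ and $(f_i'(X_i'))_i$ have the same law, and all links are finite-to-one. Then $\Sigma'=S\Sigma S$ for a diagonal sign matrix $S$. For each non-isolated node $i$ and almost every $x$,*
$$f_i(x)\in\{f_i'(x),\,f_i'(-x)\}.$$

**Proof** See Section 7.5. ∎

The signs cannot be identified, since a link can absorb a reflection. It follows that the observed law determines every conditional independence statement about $X$, for every conditioning set.

## 5 Learning the Graph from Samples

### 5.1 Models and Algorithm

Fix integers $k,d\ge1$ and reals $0<\alpha\le1\le\beta$. Suppose $G$ has maximum degree at most $d$, and $X$ belongs to one of two classes.

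**(A) Bounded pairwise fields.** The vector $X\in[0,1)^n$ has density proportional to
$$\exp\Big(\sum_i\psi_i(x_i)+\sum_{ij\in E}\phi(x_i)^T\Theta_{ij}\,\phi(x_j)\Big).$$
The functions $\psi_i$ are Borel with $|\psi_i|\le\beta$, and $\alpha\le\|\Theta_{ij}\|\le\beta$. The features $\phi=(\phi_1,\dots,\phi_q)$ are analytic near $[0,1]$, and $1,\phi_1,\dots,\phi_q$ are linearly independent.

**(B) Gaussian fields.** The vector $X$ is $N(0,\Sigma)$ with unit variances. The matrix $J=\Sigma^{-1}$ satisfies $\|J\|\le\beta$, and $|J_{ij}|\ge\alpha$ on edges.

We assume that each link has *$k$ pieces*: its domain splits into at most $k$ intervals, on each of which it is strictly monotone. The intervals are unknown, and the link need not be continuous.

**Algorithm 1 (Conditional rank test)**

*Input:* $2m$ independent samples of $Y$, the integers $k,d$, and $\delta\in(0,1/2]$.

*Initialization:* $r=k^{2d}$ and $B=\lfloor(m/\log(n/\delta))^{1/(8d+7)}\rfloor$.

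1. Use the empirical quantiles of the first $m$ samples to cut each coordinate into $B$ coarse bins and, separately, $B^4$ fine bins.
2. Take $i\ne j$ and $W\subseteq V\setminus\{i,j\}$ with $|W|\le2d$. For each tuple $b$ of fine bins of $Y_W$, form a $B\times B$ table $\hat P_b$. Its $(s,t)$ entry is the fraction of the last $m$ samples with $Y_i$ in coarse bin $s$, $Y_j$ in coarse bin $t$, and $Y_W$ in $b$. Compute
$$\hat\tau(i,j\mid W)=B\sum_b\Big(\sum_{l>r}\sigma_l(\hat P_b)^2\Big)^{1/2}.$$
3. Output the edge $ij$ if
$$\min_{S}\max_{T}\ \hat\tau(i,j\mid S\cup T)>B^{-1/2},$$
where $S$ and $T$ range over subsets of $V\setminus\{i,j\}$ of size at most $d$.

The algorithm takes time $n^{2d+2}\,\mathrm{poly}(m)$. It does not use $\alpha$, $\beta$, the features, or the class to which $X$ belongs.

### 5.2 Statistical Guarantees

**Theorem 5** *There is a constant $C$, depending only on $k,d,\beta$ and, in class (A), on $\phi$, with the following property. If*
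$$m\ge C\alpha^{-C}\log(n/\delta),$$
*then Algorithm 1 outputs $G$ with probability at least $1-\delta$, for every choice of links with $k$ pieces.*

**Proof** See Section 7.6. ∎

The constant comes from a Łojasiewicz inequality, and we do not compute it. The form of the bound is necessary, and so is some restriction on the links.

**Proposition 2** *(a) Consider class (A) with $\phi(x)=(\cos2\pi x,\sin2\pi x)$ and links with $k$ pieces. An estimator that recovers $G$ with probability at least $1/2$ for every such model needs at least*
$$\alpha^{-2k}\Big(\tfrac12\log\tbinom n2-\log2\Big)$$
*samples.*

*(b) If arbitrary injective Borel links are allowed, no sample size gives success probability at least $2/3$ uniformly over the links, even for $n=2$.*

**Proof** See Section 7.7. ∎

## 6 Conclusion

For fields of finite type, and for almost all smooth pairwise fields, finite-to-one links create only finitely many spurious maximal correlations and leave infinitely many true ones. The graph can therefore be identified even though the latent values cannot be reconstructed. For sparse models with piecewise monotone links, logarithmically many samples suffice.

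Two questions are left open. We have not determined the best exponent of $1/\alpha$ in Theorem 5. We also do not know whether identifiability extends to all links with countable fibers, a class that includes phase wrapping.

## 7 Proofs

### 7.1 Proof of Theorem 1

Let $\nu_i$ be the image of $\lambda_i$ under $f_i$. Disintegrate $\lambda_i=\int\lambda_i^y\,d\nu_i(y)$, where $\lambda_i^y$ is a probability measure on the finite set $f_i^{-1}(y)$. Almost every $x$ is an atom of $\lambda_i^{f_i(x)}$. With respect to $\bigotimes_i\nu_i$, the vector $Y$ has the positive density
$$g(y)=\int e^{H}\,d\Big(\bigotimes_i\lambda_i^{y_i}\Big), \tag{7.1}$$
and this integral is a finite sum. The conditional density of $(Y_i,Y_j)$ is proportional to $g(\cdot,\cdot,y_W)$.

**(a)** Fix $x_i^0$. The difference $H(x)-H(x_i^0,x_{V\setminus i})$ depends only on $x_i$ and $x_{\mathcal N(i)}$, because all other mixed differences at $i$ vanish. Group the sum (7.1) by the value of $x_{\mathcal N(i)}$. For fixed $y_W$, each group is a nonnegative function of $y_i$ times a nonnegative function of $y_j$. So the rank of the conditional expectation operator is at most the number of groups. This number is finite, and it is at most $k^{|\mathcal N(i)|}$ when fibers have at most $k$ points.

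**(b)** Call $x_W$ *good* if $D_{ij}H\neq0$ for almost every $(x_i,x_i',x_j,x_j')$. Almost every $x_W$ is good, so almost every $y_W$ has a good atom in its fiber. Fix such a $y_W$.

Suppose that $\rho_r=0$. Then the conditional expectation operator has rank at most $r$. Applying it to indicator functions shows that $g(\cdot,\cdot,y_W)$ is almost everywhere a sum of $r$ products.

Choose $k$ so that, in each of the coordinates $i$ and $j$, the points whose fiber measure has at most $k$ atoms form a set of positive measure. Let $L$ be $k^2$ times the number of atoms over $y_W$, and take $N=N(L,q,r)$ from Theorem 2. Independently draw $x_1,\dots,x_N$ from $\lambda_i$ and $\xi_1,\dots,\xi_N$ from $\lambda_j$, conditioned on these sets. Almost surely, the matrix
$$M_{st}=g\big(f_i(x_s),f_j(\xi_t),y_W\big)$$
has rank at most $r$.

By (2.1) and (7.1), $M$ has the form (3.1), after padding short fibers with zero weights. Label the atoms so that the first summand uses $x_s$, $\xi_t$ and the good atom over $y_W$. Its weights are positive and its mixed differences are nonzero, almost surely. Hence $\Delta>0$, contradicting Theorem 2(a). ∎

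### 7.2 Proof of Theorem 2

We need two lemmas. They are stated for any number of factors, for later use in Section 7.5.

Let $U_1,\dots,U_n$ be connected open subsets of Euclidean spaces, possibly of dimension zero. Let $\mathcal R$ be the ring of finite sums of products $a_1(s_1)\cdots a_n(s_n)$, where $a_i$ is real analytic on $U_i$. It is an integral domain and is closed under partial differentiation. Call a function *additive* if it has the form $\sum_i a_i(s_i)$. Call two elements of $\mathcal R$ *equivalent* if their difference is additive.

**Lemma 1** *Suppose a finite sum $\sum_l g_le^{h_l}$ vanishes identically, with $g_l,h_l\in\mathcal R$. Then the terms belonging to each equivalence class of exponents sum to zero.*

**Proof** The exponential of an additive function lies in $\mathcal R$. It therefore suffices to show that exponentials of pairwise inequivalent elements are linearly independent over the fraction field of $\mathcal R$.

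If they are not, take a shortest relation and divide by its first term:
$$1+\sum_{l\ge2}g_le^{h_l-h_1}=0.$$
Applying a coordinate derivative $\partial$ gives a shorter relation, so all its coefficients vanish. Write $h=h_1-h_2$ and $g_2=P/Q$, with nonzero $P,Q\in\mathcal R$. For every $\partial$ we obtain
$$\partial h=\frac{\partial P}{P}-\frac{\partial Q}{Q}. \tag{7.2}$$

Let $\partial$ act on a coordinate of $s=s_i$, and let $t$ collect the variables $s_j$ with $j\ne i$. We claim that $\partial h(s,t)$ does not depend on $t$.

Suppose $z=\partial h(s_0,\cdot)$ is nonconstant. Then $z$ is transcendental over $\mathbb R$. Extend the valuation $-\deg$ of $\mathbb R(z)$ to the field of quotients of analytic functions of $t$. This gives a valuation $v$, trivial on $\mathbb R$, with $v(z)<0$.

The functions $P(s,\cdot)$ span a finite-dimensional real vector space $\mathcal V$, which contains every $\partial P(s,\cdot)$. Elements with distinct valuations are linearly independent, so $v$ attains a minimum on $\mathcal V$. The elements of larger valuation form a proper subspace. The map $s\mapsto P(s,\cdot)$ is analytic and its image spans $\mathcal V$, so it avoids that subspace on a dense open set. On that set,
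$$v\big(\partial P(s,\cdot)/P(s,\cdot)\big)\ge0.$$

The same holds for $Q$. By (7.2), $v(\partial h(s,\cdot))\ge0$ for a dense set of $s$. The functions $\partial h(s,\cdot)$ also span a finite-dimensional space, and there the condition $v\ge0$ defines a linear, hence closed, subspace. Thus $v(z)\ge0$, a contradiction. This proves the claim.

For every $i$, the gradient of $h$ in $s_i$ therefore depends only on $s_i$. So $h$ is additive, contradicting the inequivalence of $h_1$ and $h_2$. ∎

The second lemma uses analytic cell decomposition in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [15]. We need the following facts.

- Every definable set is a finite union of definable analytic *cells*.
- A cell is analytically isomorphic to a connected open subset of a Euclidean space.
- The nonempty fibers of a cell over its initial coordinates are cells.
- A definable subset of a cell with empty relative interior has smaller dimension than the cell.

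**Lemma 2** *Let $F(p_1,\dots,p_n)$ be a finite sum of terms $Pe^Q$, where $P$ and $Q$ are real polynomials in the vector variables $p_i$. There is an integer $N_F$ with the following property. If $F$ vanishes on a product $A_1\times\dots\times A_n$ of arbitrary nonempty sets, then each $A_i$ can be covered by at most $N_F$ cells so that $F$ vanishes on every product of these cells.*

**Proof** Single out one argument $p$, and let $z$ denote the others. For an arbitrary set $A$ of values of $z$, put
$$Z(A)=\{p:F(p,z)=0\text{ for all }z\in A\}.$$

We prove the following by induction on $e$. For each definable family $(S_\omega)$, every set $S_\omega\cap Z(A)$ with $\dim S_\omega\le e$ is a union of boundedly many cells, with a bound independent of $\omega$ and $A$. The induction starts with the empty set, at $e=-1$.

Decompose the total space of the family into cells. This writes each $S_\omega$ as a union of boundedly many cells $C_\omega$. If $C_\omega\subseteq Z(A)$, keep it. Otherwise, choose $z\in A$ such that $F(\cdot,z)$ is not identically zero on $C_\omega$. By analyticity and connectedness, the set
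$$C_\omega\cap\{F(\cdot,z)=0\}$$
has dimension less than $e$. It has the same intersection with $Z(A)$ as $C_\omega$, and it belongs to a definable family indexed by $(\omega,z)$. The induction hypothesis applies to that family, which completes the induction.

Taking $S_\omega$ to be the whole space shows that $Z(A)$ is a union of boundedly many cells. Now enlarge $A_1$ to $Z(A_2\times\dots\times A_n)$. Enlarge $A_2,\dots,A_n$ in turn in the same way, always using the current sets. At every step, $F$ still vanishes on the product. ∎

**Proof of Theorem 2(a).** Consider the function
$$F(p,p')=\sum_{l=1}^L\bar u_l^{\,2}\,\bar v_l^{\,2}e^{\langle a_l,b_l\rangle}-\langle y,z\rangle,$$
where $p=(\bar u,a,y)$, $p'=(\bar v,b,z)$ and $y,z\in\mathbb R^r$. Take $N=\max(N_F,r)+1$.

Suppose $\operatorname{rank}M\le r$, and write $M_{st}=\langle y_s,z_t\rangle$. With $\bar u=\sqrt u$ and $\bar v=\sqrt v$, the rows and columns give points $p_s$ and $p_t'$ satisfying $F(p_s,p_t')=0$. By Lemma 2 and the pigeonhole principle, two rows lie in one cell $U$ and two columns lie in one cell $U'$, with $F=0$ on $U\times U'$.

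Since $\Delta>0$, the exponent $\langle a_1,b_1\rangle$ has a nonzero mixed difference on $U\times U'$. It is therefore not equivalent to $0$, which is the exponent of the term $-\langle y,z\rangle$. So its class contains only nonnegative terms. By Lemma 1 they all vanish, contradicting $M^{(1)}_{st}>0$.

**Proof of Theorem 2(b).** Since $0\le M^{(l)}_{st}\le R$, we have
$$(\max_su_{ls})(\max_tv_{lt})\le Re^{R^2}.$$
Rescale $u_l$ and $v_l$ by reciprocal factors so that their maxima agree, setting both to zero if either is zero. The parameters $(\sqrt u,\sqrt v,a,b)$ now lie in a fixed compact box.

Let $\Phi$ be the sum of squares of the minors of $M$ of order $r+1$. Let $\Psi$ be the product of the numbers in (3.2). Both are analytic functions of the parameters, and by part (a), $\Phi=0$ implies $\Psi=0$. For such a pair of functions, the Łojasiewicz inequality [16, Theorem 6.4] gives $\Phi\ge c|\Psi|^C$ on the box.

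The quantity $|\Psi|$ is at least a fixed power of $\Delta$. Also, $\Phi$ is the elementary symmetric polynomial of degree $r+1$ in the numbers $\sigma_l(M)^2$. As $\|M\|\le NR$, it is at most a constant times $\sigma_{r+1}(M)^2$. This proves (b). ∎

### 7.3 Proof of Theorem 3

The proof of Theorem 1(a) applies unchanged. Suppose that (b) fails, for some links, at an edge $ij$ with potential $\psi$. Then for some $y_W$ the kernel (7.1) is almost everywhere a sum of $r$ products. Let $L$ be the number of atoms over $y_W$. Choose atom counts $k_1$ and $k_2$ that occur with positive probability in coordinates $i$ and $j$.

Sample as in Section 7.1, conditioning on these exact counts. The measures $\nu_i,\nu_j$ are nonatomic and distinct fibers are disjoint. So for every $N$ there are distinct points $x_{sa}$, distinct points $\xi_{tb}$, positive vectors $u_{sa},v_{tb}\in\mathbb R^L$, and vectors $y_s,z_t\in\mathbb R^r$ with
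$$\sum_{a\le k_1,\ b\le k_2}\langle u_{sa},v_{tb}\rangle\, e^{\psi(x_{sa},\xi_{tb})}=\langle y_s,z_t\rangle\qquad(s,t\le N). \tag{7.3}$$
There are countably many choices of $(k_1,k_2,L,r)$. It suffices to show that, for each choice and some $N$, the system (7.3) almost surely has no solution.

Let $\omega$ list all these points and vectors, together with free variables standing for the values of $\psi$ with $(a,b)\ne(1,1)$. Its dimension is $(k_1k_2-1)N^2+O(N)$. Solve (7.3) for the remaining $N^2$ values by taking logarithms. This defines a smooth deterministic map $\Gamma(\omega)\in\mathbb R^{k_1k_2N^2}$ listing all the values. Its domain is the open set where the points are distinct and the weights and the arguments of the logarithms are positive. A solution of (7.3) gives a zero of
$$Z(\omega)=\big(\psi(x_{sa},\xi_{tb})\big)_{s,a,t,b}-\Gamma(\omega).$$

Bulinskaya's lemma [17, Proposition 6.11] states that a $C^1$ random field almost surely has no zeros if its target has larger dimension than its domain and its one-point densities are locally uniformly bounded. The dimension condition holds for large $N$. The density condition holds because $Z(\omega)$ is Gaussian, with a nonsingular covariance that is continuous in $\omega$. ∎

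### 7.4 Proof of Proposition 1

For (a), take the density proportional to $2+\sin(x_1x_2)$ on $(-1,1)^2$, and observe $|X_1|$ and $|X_2|$. Summing over signs cancels the sine.

For (b), construct the binary digits of the $Y_i$ one at a time, cycling through the coordinates. At a step for coordinate $i$, the previous digits have finitely many possible values $z$. Each measure
$$A\mapsto\mathbb P(X_i\in A,\ \text{previous digits}=z)$$
is nonatomic. By Lyapunov's convexity theorem, one Borel set $A$ halves all of these measures. Take $\mathbf 1_A(X_i)$ as the next digit. All the digits are then independent fair bits. ∎

### 7.5 Proof of Theorem 4

By Corollary 1 the two graphs agree. An isolated node is independent of all other nodes in both models, so we may delete the isolated nodes. Let $\gamma$ be the standard normal density and $\gamma_\Sigma$ the density of $N(0,\Sigma)$. Take every $\lambda_i$ to be standard normal. Then $\nu_i$ is the law of $Y_i$ in both models, and it is nonatomic.

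Partition the values of $Y_i$ according to the numbers of atoms in the two fiber measures. For each $i$, choose a part $A_i$ of positive measure. On $A_i$, list the atoms of each model in increasing order, and let the Borel map $p_i(y_i)$ record these atoms and their weights. Equality of the two densities (7.1) reads
$$\sum_{\tilde x}\pm\Big(\prod_i\tilde w_i\Big)\frac{\gamma_{\tilde\Sigma}(\tilde x)}{\prod_i\gamma(\tilde x_i)}=0 \tag{7.4}$$
almost everywhere on $\prod_iA_i$. Here $\tilde x$ ranges over the tuples of atoms of either model, and $\tilde w_i$ are their weights. Terms of the first model have sign $+$ and $\tilde\Sigma=\Sigma$. Terms of the second have sign $-$ and $\tilde\Sigma=\Sigma'$.

The left side is a function $F(p_1,\dots,p_n)$ of the kind in Lemma 2. By continuity, it vanishes on the product of the supports of the laws of the $p_i$. Lemma 2 therefore splits each $A_i$, up to a null set, into finitely many Borel pieces, each mapped by $p_i$ into one cell. Replace $A_i$ by any piece of positive measure, and call its cell $U_i$. Then $F=0$ on $\prod_iU_i$. Each atom is an injective function of $y_i$, so the corresponding coordinate is nonconstant on $U_i$.

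Fix a term of the first model, with atoms $x_i$ and weights $w_i$. Put $J=\Sigma^{-1}$ and $\tilde J=\tilde\Sigma^{-1}$. Any term with an equivalent exponent satisfies
$$\tilde J_{ij}\,d\tilde x_i\otimes d\tilde x_j=J_{ij}\,dx_i\otimes dx_j\quad\text{on }U_i\times U_j,\qquad i\neq j.$$
Given $i$, choose a neighbor $j$, and evaluate on a tangent vector of $U_j$ on which $dx_j\ne0$. This shows that
$$\tilde x_i=c_ix_i+e_i\quad\text{on }U_i,$$
for constants $c_i\ne0$ and $e_i$.

These relations also determine the weights. For Borel $A\subseteq A_i$, the integrals $\int_Aw_i\,d\nu_i$ and $\int_A\tilde w_i\,d\nu_i$ are the Gaussian measures of $x_i(A)$ and $\tilde x_i(A)$. A change of variables gives
$$\frac{\tilde w_i}{\gamma(\tilde x_i)}=|c_i|\,\frac{w_i}{\gamma(x_i)}\quad\text{almost everywhere on }A_i.$$

By Lemma 1, the terms of (7.4) in our class sum to zero. Write $S=\operatorname{diag}(c_i)$ and $e=(e_i)$ for each term, and cancel the common factor $\prod_iw_i/\gamma(x_i)$. We obtain
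$$\sum_{\text{class}}\pm|\det S|\,\gamma_{\tilde\Sigma}(Sx+e)=0.$$
This holds on a set of $x$ of positive Lebesgue measure, and hence everywhere by analyticity.

Apart from its sign, each summand is a Gaussian probability density. Distinct Gaussian densities are linearly independent [18]. So the summand $+\gamma_\Sigma(x)$ must cancel against a summand from the second model. For that summand, $SX+e\sim N(0,\Sigma')$. Comparing means and variances gives $e=0$, $c_i=\pm1$ and $\Sigma'=S\Sigma S$.

Finally, $f_i'(c_ix)=f_i(x)$ for $x\in x_i(A_i)$. As the part, the piece and the atom vary, these countably many sets cover almost all of $\mathbb R$. ∎

### 7.6 Proof of Theorem 5

Constants $c,C>0$ in this section depend only on $k,d,\beta,\phi$, and may change between lines. For $A\subseteq V$ with $|A|\le2d+2$, let $P_0$ be the product of the marginal laws $P_i$, $i\in A$. Let $\ell$ be the density of $X_A$ with respect to $P_0$.

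In class (A), the density of $X_A$ is $\prod_{i\in A}e^{\psi_i}$ times a function whose logarithm has partial derivatives bounded by $C$. This follows by differentiating under the integral, since each node has at most $d$ neighbors. The factors $e^{\psi_i}$ cancel in $\ell$. As $\ell$ has mean one, we get $c\le\ell\le C$ and $|\partial_i\ell|\le C$. The densities of the $P_i$ are also at most $C$.

In class (B), the covariance of $X_A$ has eigenvalues in $[1/\beta,\,2d+2]$. So $\log\ell$ is a quadratic polynomial with coefficients bounded by $C$.

**Lemma 3** *Partition some of the coordinates in $A$ into intervals of probability at most $h\le1$. Let $\bar\ell$ be obtained by averaging $\ell$ over these intervals under $P_0$. Then $\int|\ell-\bar\ell|\,dP_0\le C\sqrt h$.*

**Proof** Averaging is a contraction in $L^1$, so it suffices to treat one coordinate $i$. Let $I$ be one of the intervals, and let $g$ be a $C^1$ function with mean $\bar g$ on $I$. Then
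$$\int_I|g-\bar g|\,dP_i\le\frac1{P_i(I)}\iint_{I\times I}|g(x)-g(x')|\,dP_i\,dP_i\le2\int_I|g'(t)|\min\{h,\,P_i(-\infty,t),\,P_i(t,\infty)\}\,dt.$$
Apply this to $\ell$, sum over $I$, and integrate over the other coordinates. In class (A) the result is at most $Ch$. In class (B) the minimum is at most $\sqrt{2h\gamma(t)}$, so the result is at most
$$2\sqrt{2h}\ \mathbb E\big[\,|\partial_i\log\ell(X_A)|\,\gamma(X_i)^{-1/2}\big]\le C\sqrt h\int(1+|t|)\,\gamma(t)^{1/2}\,dt\le C\sqrt h.\qquad∎$$

Now fix bins such that coarse bins have probability at most $2/B$ and fine bins at most $2/B^4$, where $B\ge2$. Take $A=\{i,j\}\cup W$, with coarse bins for $i,j$ and fine bins for $W$. The preimage of a bin meets each monotone piece in an interval, which we call a *segment*. Each bin has at most $k$ segments.

Let $(P_b)$ be the population tables. Let $\varepsilon$ be the entrywise $\ell_1$ distance from $(P_b)$ to the set of arrays $(P'_b)$ in which every table has rank at most $r$.

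**Lemma 4** *(a) If $ij\notin E$ and $W\supseteq\mathcal N(i)$, then $\varepsilon\le CB^{-2}$.*

*(b) If $ij\in E$ and $W\supseteq\mathcal N(i)\setminus\{j\}$, then $\varepsilon\ge c\alpha^C-CB^{-1/2}$.*

**Proof of (a).** For fixed $x_W$, the function $\ell$ is a function of $x_i$ times a function of $x_j$. In each product of segments of the coordinates in $W$, replace $x_W$ by one representative point.

If the representatives are drawn from $P_0$ conditioned on these products, the expected $L^1$ change in $\ell$ is at most twice the error in Lemma 3, with $h=2/B^4$. So some choice changes $\ell$ by at most $CB^{-2}$. After this change, each table is a sum of at most $k^{|W|}\le r$ tables of rank at most one.

**Proof of (b).** All neighbors of $i$ lie in $A$, so
$$\ell=u(x_i,x_W)\,v(x_j,x_W)\,e^{\langle a(x_i),\,b(x_j)\rangle} \tag{7.5}$$
with $u,v>0$. In class (A), take $a=\phi$, $b=\Theta_{ij}\phi$ and $\theta=\|\Theta_{ij}\|$. In class (B), take $q=1$, $\theta=|J_{ij}|$, $a(x)=\sqrt\theta\,x$ and $b(x)=-\operatorname{sign}(J_{ij})\sqrt\theta\,x$. In both cases $\alpha\le\theta\le\beta$. Let $N$ be given by Theorem 2 for $L=k^{2d+2}$, $q$ and $r$.

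*Step 1: a random matrix close to rank $r$.* Define a random measure in a given coordinate as follows. Draw a *marked* point from the marginal law. In each other segment of the same bin with positive probability, draw a point from the marginal law conditioned on that segment. Give each point the conditional probability of its segment within the bin.

This measure has at most $k$ atoms, and its expectation is the marginal law. For $\eta>0$, the marked point has mass less than $\eta$ with probability at most $k\eta$.

Take independent measures of this kind: $\mu_1,\dots,\mu_N$ in coordinate $i$, then $\mu'_1,\dots,\mu'_N$ in coordinate $j$, and one in each coordinate of $W$. Let $\kappa$ be the product of those in $W$, and put
$$M_{st}=\int\ell\,d(\mu_s\otimes\mu'_t\otimes\kappa).$$

Define $\bar M$ in the same way, using the average $\bar\ell$ of $\ell$ over products of segments. Lemma 3 gives $\mathbb E|M_{st}-\bar M_{st}|\le CB^{-1/2}$.

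The number $\bar M_{st}$ equals the population table entry at the sampled bins, divided by the $P_0$-probability of those bins. Substitute a nearest array $(P'_b)$ for $(P_b)$ in this expression. The resulting matrix $M'$ has rank at most $r$, and $\mathbb E|\bar M_{st}-M'_{st}|\le\varepsilon$. Therefore
$$\mathbb E\,\sigma_{r+1}(M)\le N^2\big(\varepsilon+CB^{-1/2}\big). \tag{7.6}$$
It remains to show that $\sigma_{r+1}(M)\ge c\alpha^C$ with probability at least $1/2$.

*Step 2: the marked summand.* By (7.5), $M$ has the form (3.1). Let its first summand use the marked points. We claim that there are constants $c_0$ and $R_0$ such that, with probability at least $3/4$:

- $\Delta\ge c_0\theta$;
- every $M_{st}$ is at most $R_0$;
- $\|a\|$ and $\|b\|$ are at most $R_0$ at the marked points.

The second property follows from Markov's inequality, as $\mathbb EM_{st}=1$. With probability arbitrarily close to one, all marked points are bounded by a constant and have masses bounded below by a constant. This gives the third property and $M^{(1)}_{st}\ge c$.

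For the mixed differences, note that the marked points are independent and follow their marginal laws. In class (B), a mixed difference is $\pm\theta(x-x')(\xi-\xi')$ for independent standard normal variables. In class (A), it is $\theta$ times
$$(\phi(x)-\phi(x'))^T\Theta\,(\phi(\xi)-\phi(\xi')),\qquad\|\Theta\|=1.$$
This analytic function is not identically zero, since the vectors $\phi(x)-\phi(x')$ span $\mathbb R^q$. The Lebesgue measure of the set where its absolute value is below $\eta$ tends to zero with $\eta$. The convergence is uniform in $\Theta$ by compactness. The marginal densities are bounded, so a union bound proves the claim in both classes.

In class (A), the functions $a$ and $b$ are bounded everywhere, and Theorem 2(b) finishes the proof.

*Step 3: distant Gaussian atoms.* In class (B), unmarked atoms may be arbitrarily far away. Put $K=2kN+1$, and define constants $R_0<R_1<\dots<R_K$ recursively. Given $R_z$, let $c'_z$ and $C_z$ be the constants of Theorem 2(b) for $R=R_z$. Choose $R_{z+1}$ so large that
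$$16KN^2e^{-R_{z+1}^2/(2\theta)}\le\tfrac12\,c'_z\,(c_0\theta)^{C_z}\qquad\text{for all }0<\theta\le\beta. \tag{7.7}$$

Let $T_z$ be the sum, over all entries of $M$, of the terms with $|a|>R_z$ or $|b|>R_z$. Since $\mathbb E(\mu_s\otimes\mu_t'\otimes\kappa)=P_0$,
$$\mathbb ET_z=N^2\,\mathbb P\big(\max(|X_i|,|X_j|)>R_z/\sqrt\theta\big)\le4N^2e^{-R_z^2/(2\theta)}.$$
By Markov's inequality, with probability at least $3/4$,
$$T_z\le16KN^2e^{-R_z^2/(2\theta)}\qquad\text{for all }1\le z\le K.$$
Work on this event and that of Step 2. Together they have probability at least $1/2$.

Coordinates $i$ and $j$ have at most $2kN$ sampled atoms in total. So one of the $K$ intervals $(R_z,R_{z+1}]$ contains none of their values $|a|$ or $|b|$. Delete the atoms beyond $R_z$. This preserves the marked summand and changes $M$ by at most $T_{z+1}$ in operator norm. Theorem 2(b) applies to the remaining matrix with $R=R_z$. Together with (7.7), it gives
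$$\sigma_{r+1}(M)\ge\tfrac12\,c'_z\,(c_0\theta)^{C_z}\ge c\alpha^C.$$
With (7.6), this proves (b). ∎

**Completion of the proof.** The hypothesis on $m$ makes $B\ge C'\alpha^{-C'}$ for any prescribed constant $C'$. Also $m\ge B^{8d+7}\log(n/\delta)$, by the definition of $B$.

Each $Y_i$ is nonatomic. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, with probability at least $1-\delta/2$ all coarse bins have probability at most $2/B$, and all fine bins at most $2/B^4$. Condition on such bins.

Each array $(\hat P_b)$ has at most $B^{8d+2}$ entries, so its expected $\ell_1$ error is at most $\sqrt{B^{8d+2}/m}$. By the bounded differences inequality, the error exceeds its mean by $\sqrt{2\log(1/\delta')/m}$ with probability at most $\delta'$. There are at most $n^{2d+2}$ arrays. Take $\delta'=\delta/(2n^{2d+2})$. Then, with probability at least $1-\delta/2$, all the errors are at most $B^{-2}$.

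Let $\tau$ be the population version of $\hat\tau$. It is $B$ times the sum of the Frobenius distances of the tables from rank at most $r$. For a $B\times B$ table, the entrywise norms satisfy $\|\cdot\|_F\le\|\cdot\|_1\le B\|\cdot\|_F$. Hence
$$|\hat\tau-\tau|\le1/B,\qquad\varepsilon\le\tau\le B\varepsilon.$$

If $ij\notin E$, choose $S=\mathcal N(i)$. For every $T$, Lemma 4(a) gives $\hat\tau\le C/B<B^{-1/2}$.

If $ij\in E$, then for every $S$ choose $T=\mathcal N(i)\setminus\{j\}$. Lemma 4(b) gives
$$\hat\tau\ge c\alpha^C-CB^{-1/2}-1/B>B^{-1/2}.$$
So every pair is classified correctly. ∎

### 7.7 Proof of Proposition 2

**(a)** Take zero node potentials and a single edge, in an unknown position, with potential $\alpha\cos2\pi(x_i-x_j)$. Use the links $f_i(x)=kx\bmod1$.

As a function of $x_i-x_j$, the density of the interacting pair has Fourier coefficients $c_l=I_{|l|}(\alpha)/I_0(\alpha)$, where $I_l$ is the modified Bessel function. Comparing power series gives $0\le c_l\le(\alpha/2)^{|l|}$. The observed pair has coefficients $c_{kl}$. So the $\chi^2$ divergence of $Y$ from the uniform law is
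$$2\sum_{l\ge1}c_{kl}^2\le\alpha^{2k}.$$
The mutual information between a uniformly random edge position and $m$ samples is therefore at most $m\alpha^{2k}$. Fano's inequality gives the bound.

**(b)** Transform each coordinate to be uniform, cut $[0,1)$ into $K$ equal intervals, and permute these intervals at random, independently for the two coordinates. These links are injective.

As $K\to\infty$, the averages of the latent density over the $K^2$ squares converge to it in $L^1$. Under the averaged density, positions within squares are uniform. For fixed $m$, with probability tending to one, no two samples share an interval. The permuted labels are then uniform among distinct labels.

Thus the law of the sample, averaged over the links, converges in total variation to that of independent uniform points. The limit is the same with and without an edge. So for any estimator, some links make its success probability less than $2/3$ in one of the two cases. ∎
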